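# Optimal Cones and Cuts for Flattening without Compression

Claude

*Autonomous unpublished manuscript*

A texture atlas loses detail wherever it is smaller than the surface it represents, and a flat pattern that is too small cannot cover its target. Once such compression is forbidden, the cost of a flattening is the extra area it uses. This paper determines that cost. Consider a smooth compact surface with Gaussian curvature $K\ge0$, and a nonempty closed set $\Sigma$ of cuts and punctures containing its boundary. The infimum of the excess area over all smooth, fold-free, noncompressing flattenings, conformal or not, is exactly $\frac12\int K\operatorname{dist}(\cdot,\Sigma)^2\,dA$. For punctures on a closed surface, this is a semidiscrete optimal transport cost. The key step is to join two ordered metrics by an increasing path along which curvature is controlled. For smooth closed surfaces with curvature of either sign, the same tool shows that the least excess achievable with $N$ cone singularities is
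$$\frac{1}{36\sqrt3\,N}\Big(\int\sqrt{5K_++9K_-}\,dA\Big)^2+o(1/N).$$
We also find globally optimal connected cuts of the round sphere for an infinite sequence of lengths.

Additional Key Words and Phrases: surface parameterization, cone singularities, optimal transport, comparison geometry

## 1 INTRODUCTION

A curved surface cannot be laid flat without distortion, but the distortion can be reduced by adding cuts or cone singularities. Choosing them is hard because two optimization problems are nested: each candidate must be judged by the best flattening it permits, which is itself the solution of a nonlinear problem. The usual way out is to allow only conformal maps. Soliman, Slepčev, and Crane [2018] take this route, and find globally optimal curvature measures for an $L^2$ notion of area distortion. They also observe that the worst-case distortion of a conformal cone flattening is infinite, and they ask whether optimal transport can explain the geometry of optimal cones.

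We take up these issues for a one-sided worst-case objective. We require that *no* length shrink, and minimize the area of the flattened surface. This is the texture area needed to guarantee a given resolution at every point and in every direction. We do not assume conformality, so the inner problem is nonconvex. Nevertheless, on surfaces of nonnegative curvature it can be solved in closed form. For smooth surfaces and smooth flattenings, we obtain:

- the exact least excess area for an arbitrary set of cuts and punctures when $K\ge0$, with no smallness assumption (Theorem 4.1),
- a monotonicity principle for nonnegatively curved metrics, from which the lower bound follows (Theorem 4.3),
- an optimal transport lower bound for every cone flattening of a closed surface with $K\ge0$ (Corollary 5.1),
- the sharp asymptotic cost and limiting density of optimal cones on every nonflat closed surface (Theorem 5.2), and
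- a lower bound for connected cuts of the round sphere that is sharp for infinitely many cut lengths (Theorem 6.1).

Remark. *The longer proofs are given in Appendices A and B.*

## 2 RELATED WORK

*Cone and Cut Placement.* Conformal cone flattening was introduced to graphics by Kharevych et al. [2006]. Cones have since been chosen greedily [Ben-Chen et al. 2008], by incremental flattening [Myles and Zorin 2012], by convex relaxation [Soliman et al. 2018], and by reweighted sparse optimization [Fang et al. 2021]. Sharp and Crane [2018] compute locally optimal cuts. These methods do not certify optimality against nonconformal maps. Our constraint is a bound on the worst-case stretch of Sander et al. [2001].

*Cartography and Wrapping.* Milnor [1969] found the map of a spherical cap with least bi-Lipschitz distortion, and posed the corresponding problem for other regions. Demaine et al. [2009] model wrapping by 1-Lipschitz maps, and compare the areas and perimeters of several wrappings of the sphere. Our construction is a smooth relative of the star unfolding [Aronov and O'Rourke 1992], with its gaps filled by circular sectors. We know of no earlier matching lower bound for general regions.

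*Thin Shells.* The closest work is that of Tobasco [2021], who studies the opposite constraint: a shallow shell is pressed into the plane, and lengths may only shrink. In a geometrically linear model he derives a dual problem over convex potentials, solved by a squared distance or a convex envelope according to the sign of curvature. Inequality (3) below is a curved form of that duality, and we use the same two kinds of test function. What is new here is the passage to finite deformations, and the fact that for $K\ge0$ it loses nothing. Controlling curvature through one scalar unknown in the metric is also reminiscent of Shi and Tam [2002].

*Quantization and Tubes.* The two planar constants in Theorem 5.2 are classical. They come from the moment theorem of Fejes Tóth [1953], extended to surfaces by Gruber [2001], and from optimal Delaunay triangulation [Chen and Xu 2004]. Sec. 6 uses the tube inequality of Naiman [1986] and the sphere-filling curves of Gerlach and von der Mosel [2011].

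## 3 BACKGROUND

Throughout, $(M,g)$ is a smooth, compact, connected surface, possibly with boundary. Its area element is $dA$, and $K_\pm:=\max(\pm K,0)$. Inequalities between tensors are meant as quadratic forms, and $\Delta=\operatorname{div}\nabla$.

### 3.1 Flattenings

Let $\Sigma\subset M$ be nonempty and closed, with $\partial M\subset\Sigma$. A *flattening* of $M\setminus\Sigma$ is a smooth flat metric $\tilde g$ on that set. Locally, it is the pullback of the Euclidean metric by an immersion into the plane. We call it *noncompressing* if $\tilde g\ge g$, and then define its *excess area* by
$$E(\tilde g):=\int_{M\setminus\Sigma}(d\tilde A-dA)\in[0,\infty].$$
The integrand is nonnegative, so restricting a flattening cannot increase its excess.

For closed $M$ and finite $\Sigma$, a *cone flattening* is the pullback of the metric of a closed polyhedral surface by a homeomorphism that is a diffeomorphism away from $\Sigma$, with all cone points in the image of $\Sigma$. A general flattening of $M\setminus\Sigma$ is allowed to open each puncture into a hole.

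### 3.2 Variation of Curvature

Let $g_s$ be a family of metrics with velocity $h=\partial_sg_s$, and put $\hat h:=(\operatorname{tr}h)g_s-h$. The standard variation formulas [Besse 1987, Ch. 1.K] give
$$\partial_s(dA_s)=\tfrac12\operatorname{tr}h\,dA_s,\qquad \partial_s(K_s\,dA_s)=-\tfrac12\operatorname{div}\operatorname{div}\hat h\;dA_s. \tag{1}$$
In two dimensions, $\hat h$ has the same eigenvalues as $h$, in exchanged order.

### 3.3 Semiconcave Functions

For Lipschitz $\psi$, we understand $\nabla^2\psi\le\Lambda g$ in the barrier sense: at each point, and for each $\varepsilon>0$, some smooth function touches $\psi$ from above with Hessian at most $(\Lambda+\varepsilon)g$ there. This condition is preserved by minima, and implies the same inequality for the distributional Hessian. If $r$ is the distance from a point, and $K\ge-k$ along a minimizing geodesic in the interior, then Hessian comparison gives
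$$\nabla^2(r^2/2)\le \sqrt k\,r\coth(\sqrt k\,r)\,g \tag{2}$$
at its endpoint. The factor is $1$ when $k=0$.

Now suppose that $h\ge0$, and that $\psi$ is compactly supported in the interior with $\nabla^2\psi\le\Lambda g_s$. Integrating (1) by parts twice yields
$$-\int\psi\;\partial_s(K_s\,dA_s)=\frac12\int\langle\hat h,\nabla^2\psi\rangle\,dA_s\le\Lambda\,\frac{d}{ds}\operatorname{Area}(g_s). \tag{3}$$

## 4 SMOOTH FORMULATION

### 4.1 Basic Problem

Given $\Sigma$, we want to minimize $E(\tilde g)$ subject to $\tilde K=0$ and $\tilde g\ge g$. Let $E^*(\Sigma)$ denote the infimum. Our main result evaluates it.

**Theorem 4.1.** *If $K\ge0$ on $M$, then for every nonempty closed set $\Sigma\supset\partial M$,*
$$\boxed{\;E^*(\Sigma)=\frac12\int_M K(x)\operatorname{dist}(x,\Sigma)^2\,dA(x).\;}$$
*The lower bound needs only $K\ge0$ on $M\setminus\Sigma$.*

The lower bound is proved in Sec. 4.4, and the upper bound in Sec. 4.5.

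### 4.2 Local Picture

Imagine that all curvature sits at one point, with angle deficit $\theta$, at distance $r$ from $\Sigma$. Slit the surface along a shortest path to $\Sigma$ and insert a circular sector of angle $\theta$. The result is flat, no length has decreased, and the added area is $\theta r^2/2$.

Theorem 4.1 says that these costs add up. No flattening, however large its deformation, can save area by letting one insertion serve several pieces of curvature.

### 4.3 Monotone Interpolation

Inequality (3) is an infinitesimal statement. To integrate it, we need an increasing path from $g$ to $\tilde g$. The straight path will not do, since its curvature can be very negative, which ruins (2). We therefore let each point move along the straight path at its own speed.

**Proposition 4.2.** *Let $D$ be a compact connected surface with smooth nonempty boundary. Let $g_0,g_1$ be smooth metrics on $D$ such that $a:=g_1-g_0$ is positive definite, and let $p,q\ge0$ be smooth functions with*
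$$K_0\,dA_0-K_1\,dA_1=(p-q)\,dA_0 .$$
*Then there are smooth functions $\lambda_s$, $0\le s\le1$, forming a $C^1$ path in $C^2(D)$, such that $\lambda_0=0$, $\lambda_1=1$, $\partial_s\lambda_s\ge0$, and the metrics $g_s:=g_0+\lambda_sa$ satisfy*
$$K_s\,dA_s=(K_0-\lambda_s\,p+s\,q)\,dA_0. \tag{4}$$

The proof is in App. A. The asymmetry in (4) is deliberate: removing curvature in proportion to $\lambda_s$, while adding it in proportion to $s$, gives both terms the sign required by the maximum principle.

### 4.4 Guarantees

For a metric $g$ on such a surface $D$, let $d_g$ be the distance to $\partial D$, and define
$$\mathcal A(g):=\int_D\Big(1+\tfrac12K\,d_g^2\Big)\,dA .$$

**Theorem 4.3.** *If $g_0\le g_1$ are smooth metrics on $D$, both with nonnegative curvature, then $\mathcal A(g_0)\le\mathcal A(g_1)$.*

*Proof.* Since $\mathcal A((1+\eta)g_1)=(1+\eta)\mathcal A(g_1)$, we may assume that $g_1-g_0$ is positive definite. Apply Proposition 4.2 with $p=K_0$ and $q\,dA_0=K_1\,dA_1$. Then
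$$K_s\,dA_s=(1-\lambda_s)K_0\,dA_0+sK_1\,dA_1\ge0 .$$

Write $d_s=d_{g_s}$, fix $\delta>0$, and let $\psi_s:=\frac12(d_s-\delta)_+^2$. We claim that $\nabla^2\psi_s\le g_s$. If $d_s(x)>\delta$, let $y$ be the point with $d_s(y)=\delta$ on a shortest path from $x$ to $\partial D$. Otherwise let $y=x$. In both cases $\frac12\operatorname{dist}_s(\cdot,y)^2$ touches $\psi_s$ from above at $x$, so the claim follows from (2).

The metrics increase with $s$, so $\psi_0\le\psi_s\le\frac12d_1^2$. Using (3) and $\partial_s\lambda_s\ge0$,
$$\begin{aligned}\frac{d}{ds}\operatorname{Area}(g_s)&\ge\int\psi_s\,(\partial_s\lambda_s)K_0\,dA_0-\int\psi_sK_1\,dA_1\\&\ge\int\psi_0\,(\partial_s\lambda_s)K_0\,dA_0-\frac12\int d_1^2K_1\,dA_1 .\end{aligned}$$
Integrate over $s\in[0,1]$, use $\int_0^1\partial_s\lambda_s\,ds=1$, and let $\delta\to0$. □

*Proof of the lower bound in Theorem 4.1.* Exhaust $M\setminus\Sigma$ by compact subsurfaces $D$ with smooth boundary. Every component of $D$ has nonempty boundary, because $M$ is connected and $\Sigma\ne\emptyset$. Theorem 4.3, applied on each component with $g_0=g$ and $g_1=\tilde g$, gives
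$$E(\tilde g)\ge\frac12\int_DK\operatorname{dist}(\cdot,\partial D)^2\,dA.$$
Monotone convergence finishes the proof. □

### 4.5 Construction

*Proof of the upper bound in Theorem 4.1.* Suppose first that $\Sigma=\partial M$. The cut locus of $\partial M$ is closed and has zero area. On its complement $G$ we have boundary normal coordinates,
$$g=dt^2+J(\sigma,t)^2\,d\sigma^2,\qquad 0\le t<r(\sigma),$$
where $\sigma$ is arc length on $\partial M$ and $t=\operatorname{dist}(\cdot,\partial M)$. The curvature measure of any metric of this form is $-J_{tt}\,dt\,d\sigma$, which is *linear* in $J$.

Choose a smooth cutoff $0\le\zeta\le1$ with compact support in $G$, and set
$$j(\sigma,t):=\int_t^{r(\sigma)}(y-t)\,(\zeta KJ)(\sigma,y)\,dy,\qquad g_\zeta:=dt^2+(J+j)^2d\sigma^2 .$$
The function $j\ge0$ is smooth and compactly supported in $G$, so $g_\zeta$ extends by $g$ to a smooth metric on $M$. Since $j_{tt}=\zeta KJ$, its curvature measure is $(1-\zeta)K\,dA$. By Fubini's theorem,
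$$\operatorname{Area}(g_\zeta)-\operatorname{Area}(g)=\iint j\,dt\,d\sigma=\frac12\int\zeta K t^2\,dA .$$
Moreover, $J$ is positive and concave in $t$, so $J_t/J$ is bounded above by its value at $t=0$. Hence $J(\sigma,y)\le CJ(\sigma,t)$ for $y\ge t$, and $g\le g_\zeta\le Cg$ with $C$ independent of $\zeta$.

We remove the remaining curvature conformally. Solve
$$(\Delta_{g_\zeta}u)\,dA_\zeta=(1-\zeta)K\,dA,\qquad u|_{\partial M}=0.$$
These divergence-form equations are uniformly elliptic, so Stampacchia's estimate [Gilbarg and Trudinger 2001, Theorem 8.16] gives $\|u\|_\infty\le C\|(1-\zeta)K\|_{L^2}$. The metric $e^{2(u+\|u\|_\infty)}g_\zeta$ is flat and noncompressing. As $\zeta\uparrow1$ on $G$, its excess tends to $\frac12\int Kt^2\,dA$.

For general $\Sigma$, fix $\eta>0$. Choose a finite set $X\subset\Sigma\setminus\partial M$ such that $\operatorname{dist}(\cdot,\partial M\cup X)\le\operatorname{dist}(\cdot,\Sigma)+\eta$. Let $M_\delta$ be $M$ with open disks of radius $\delta$ about $X$ removed, and flatten $M_\delta$ as above. A radial reparameterization within distance $\sqrt\delta$ of $X$ gives a diffeomorphism
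$$\Psi:\operatorname{int}M_\delta\to\operatorname{int}M\setminus X,\qquad \Psi^*g\le(1+C\sqrt\delta)g.$$
Push the flat metric forward by $\Psi$, multiply it by $1+C\sqrt\delta$, and restrict it to $M\setminus\Sigma$. Letting $\delta\to0$ and then $\eta\to0$ gives the bound. □

## 5 OPTIMAL CONES

In this section $M$ is closed.

### 5.1 Transport of Curvature

Let $W_2$ be the quadratic Wasserstein distance between positive measures of equal mass. The cheapest way to move a measure onto a finite set is to send each point to a nearest site. Theorem 4.1 therefore gives the following.

**Corollary 5.1.** *If $K\ge0$ and $X\subset M$ is finite and nonempty, then*
$$E^*(X)=\tfrac12\min_\mu W_2^2(K\,dA,\mu),$$
*where $\mu$ ranges over positive measures on $X$ of mass $\int K\,dA$. In particular, every noncompressing cone flattening with cones in $X$ has at least this much excess area.*

Choosing the best $N$ punctures is thus exactly the geodesic $N$-means problem for the curvature measure.

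### 5.2 Many Cones

A true cone flattening must also close up at each puncture. The next result shows that, for optimal configurations, this requirement is free to leading order. It also covers negative curvature. Let $E_N$ be the infimum of $E$ over noncompressing cone flattenings with at most $N$ cones, of arbitrary angles, and put
$$\gamma:=\frac{5K_++9K_-}{36\sqrt3}.$$

**Theorem 5.2.** *For every smooth closed surface,*
$$\lim_{N\to\infty}N\,E_N=\Big(\int_M\sqrt\gamma\,dA\Big)^2 .$$
*If $K\not\equiv0$, then for any sequence of such flattenings attaining this limit, the cone sets $X_N$ satisfy*
$$\frac1N\sum_{x\in X_N}\delta_x\ \rightharpoonup\ \frac{\sqrt\gamma\,dA}{\int\sqrt\gamma\,dA}.$$

The proof is in App. B. For both signs of curvature, the limit is attained by cones arranged locally in a triangular lattice. The constants differ because different curves are taut: Voronoi edges keep their length where $K>0$, and Delaunay edges keep theirs where $K<0$. At equal $|K|$, a saddle region should therefore receive $3/\sqrt5$ times as many cones per unit area as a convex one.

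## 6 OPTIMAL CUTS

When $K\ge0$, Theorem 4.1 identifies the choice of a connected cut of given length with the quadratic average-distance problem [Buttazzo et al. 2002] for the measure $K\,dA$. On the sphere we can be explicit.

**Theorem 6.1.** *Let $\Sigma$ be a nonempty compact connected subset of the unit sphere with length at most $L$. Let $\omega=2\arctan(\pi/L)$, with $\omega=\pi$ if $L=0$. Then every noncompressing flattening of the complement has area at least*
$$2\omega L+\pi\omega^2 .$$
*If $L=\pi\cot\frac{\pi}{2k}$ for an integer $k\ge1$, this is the infimum for a cut made of $k-1$ semicircles (a single point if $k=1$).*

*Proof.* Moving a cap of radius $t$ through a distance $\ell$ covers at most $2\ell\sin t$ of new area. Any finite subset of $\Sigma$ lies in a finite tree contained in $\Sigma$. Growing such trees from a point, and exhausting a dense subset, shows that $d=\operatorname{dist}(\cdot,\Sigma)$ satisfies
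$$\operatorname{Area}\{d<t\}\le V(t):=2L\sin t+2\pi(1-\cos t).$$
The function $V$ increases from $0$ to $4\pi$ on $[0,\omega]$. Hence
$$4\pi+\frac12\int d^2\,dA\ \ge\ \int_0^\omega\Big(1+\frac{t^2}2\Big)V'(t)\,dt=2\omega L+\pi\omega^2,$$
and Theorem 4.1 gives the bound.

For $\omega=\pi/k$, mark the points at angles $2j\omega$, $j\in\mathbb Z/k$, on a great circle. In one hemisphere, join $j$ to $-j$ by parallel semicircles. In the other, join $j$ to $1-j$ in the same way. The result is a single arc through $0,1,-1,2,\dots$, of length
$$\pi\sum_{m=1}^{k-1}\sin m\omega=\pi\cot(\omega/2)=L.$$
For $t\le\omega$, the half-bands of radius $t$ about the semicircles and the two half-caps at the ends have disjoint interiors. Their total area is $V(t)$. So equality holds above, and Theorem 4.1 shows that the bound is the infimum. □

## 7 VALIDATION AND COMPARISONS

The formula can be checked against familiar maps of the unit sphere, whose own area is $4\pi\approx12.57$.

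| Region | Least area | Remark |
|---|---|---|
| Cap of radius $R$ | $\pi R^2$ | attained by the azimuthal equidistant map |
| Sphere minus both poles | $2\pi^2\approx19.74$ | attained by the equidistant cylinder |
| Sphere cut along a meridian | $\pi^2+\pi^3/4\approx17.62$ | best connected cut of length $\pi$ |
| Sphere cut along two semicircles ($k=3$) | $\approx14.84$ | best connected cut of length $\sqrt3\,\pi$ |

The usual latitude-longitude map is cut along a meridian and has area $2\pi^2$. It therefore uses about 12% more area than its cut requires.

## 8 LIMITATIONS AND FUTURE WORK

Our surfaces and flattenings are smooth away from $\Sigma$. The lower bounds are not proved for maps that fold or are merely Lipschitz. We count area intrinsically, and do not address overlaps or packing in a planar layout. Cone angles are not quantized. The objective also differs from the conformal $L^2$ energy of Soliman et al. [2018], so Corollary 5.1 makes no claim about their minimizers.

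The exact formula requires $K\ge0$. For negative curvature we obtain only the asymptotic law of Theorem 5.2, and the exact optimum remains open. So does the exact value of $E_N$ on the sphere for small $N$.

## A MONOTONE INTERPOLATION (DETAILS)

We prove Proposition 4.2 by the method of continuity. Fix $\varepsilon_0>0$ such that $g_0-\varepsilon_0a$ is positive definite. For a function $\lambda>-\varepsilon_0$, let $\mathcal K[\lambda]\,dA_0$ be the curvature measure of $g_0+\lambda a$. We solve
$$\mathcal K[\lambda]+p\lambda=K_0+sq\ \text{ in }D,\qquad\lambda=s\ \text{ on }\partial D. \tag{A.1}$$
The constants $0$ and $1$ are solutions for $s=0$ and $s=1$, respectively.

### A.1 Comparison

By (1), the linearization of the left side of (A.1) is the formal adjoint $P^*$, with respect to $dA_0$, of
$$P\psi=-\tfrac12\,\frac{dA_\lambda}{dA_0}\,\langle\hat a,\nabla^2\psi\rangle+p\psi .$$
Here the hat, the Hessian and the inner product refer to $g_0+\lambda a$. Since $\hat a$ is positive definite, $P$ has the form
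$$P\psi=-A^{ij}\partial_{ij}\psi+B^i\partial_i\psi+p\psi,\qquad A>0,\quad p\ge0. \tag{A.2}$$

**Lemma A.1.** *Let $P$ have the form (A.2) with smooth coefficients, and let $m\in C^2(D)$. If $P^*m\ge0$ in $D$ and $m\ge0$ on $\partial D$, then $m\ge0$. The Dirichlet problem for $P^*$ is uniquely solvable in $C^{2,\alpha}(D)$.*

*Proof.* Given a smooth $\varphi\ge0$, solve $P\psi=\varphi$ with $\psi=0$ on $\partial D$. The maximum principle gives $\psi\ge0$, so its outward normal derivative satisfies $\partial_n\psi\le0$. Green's formula gives
$$\int_Dm\varphi=\int_D\psi\,P^*m-\int_{\partial D}m\,A(n,n)\,\partial_n\psi\ \ge0 .$$
Thus $m\ge0$. This implies uniqueness, and existence follows from the Fredholm alternative. □

The lemma also gives a nonlinear comparison principle. For smooth $\lambda,\lambda'>-\varepsilon_0$, the difference of the left sides of (A.1) is $\bar P^*(\lambda-\lambda')$. Here $\bar P$ is the average of $P$ along the segment from $\lambda'$ to $\lambda$, and it again has the form (A.2). Consequently, smooth solutions of (A.1) are unique. Since $K_0\le K_0+sq\le K_0+q$, comparison with the two constant solutions shows that
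$$0\le\lambda\le1\qquad\text{for }0\le s\le1. \tag{A.3}$$

### A.2 A Priori Estimates

In coordinates, any metric satisfies
$$K\det g=-\tfrac12(\partial_{22}g_{11}-2\partial_{12}g_{12}+\partial_{11}g_{22})+(\text{terms quadratic in }\partial g).$$
For $g=g_0+\lambda a$, the second derivatives of $\lambda$ therefore enter only through $-\frac12\det(a)\,a^{ij}\partial_{ij}\lambda$. So (A.1) is a semilinear equation
$$\Delta_a\lambda=b(x,s,\lambda,\nabla\lambda),$$
where $\Delta_a$ is the Laplacian of the metric $a$, and $b$ is smooth and at most quadratic in $\nabla\lambda$. In particular, $C^{2,\alpha}$ solutions are smooth up to the boundary. By (A.3), they satisfy $|\Delta_a\lambda|\le C(1+|\nabla\lambda|^2)$.

**Lemma A.2.** *The gradients of solutions of (A.1) are bounded uniformly for $s\in[0,1]$.*

*Proof.* Suppose $R_n:=\max|\nabla\lambda_n|\to\infty$. Magnify $(D,a)$ by $R_n$ about a point where the maximum is attained. Along a subsequence, the domains converge to a plane or a half-plane. The rescaled functions have bounded values, gradients and Laplacians, and constant boundary values. By $W^{2,r}$ estimates for large $r$, they subconverge locally in $C^1$, up to the boundary.

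The limit $\lambda$ is bounded, lies in $W^{2,r}_{\rm loc}$, and has a gradient of length one at some point. It also satisfies $|\Delta\lambda|\le C|\nabla\lambda|^2$, so both $e^{C\lambda}$ and $e^{-C\lambda}$ are bounded and subharmonic. On the plane, such functions are constant. On a half-plane, each is at most its constant boundary value, which again forces $\lambda$ to be constant. This is a contradiction. □

### A.3 Continuation

*Proof of Proposition 4.2.* The set of $s\in[0,1]$ for which (A.1) is solvable contains $0$. It is open by Lemma A.1 and the implicit function theorem in $C^{2,\alpha}$. It is closed by (A.3), Lemma A.2, and the $W^{2,r}$ and Schauder estimates. So a solution $\lambda_s$ exists for every $s$.

By uniqueness and the implicit function theorem, these solutions form a $C^1$ path from $\lambda_0=0$ to $\lambda_1=1$. The derivative $m=\partial_s\lambda_s$ satisfies $P^*m=q\ge0$ in $D$ and $m=1$ on $\partial D$. Lemma A.1 gives $m\ge0$. □

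## B MANY CONES (DETAILS)

We prove Theorem 5.2. Put $c_+=5/(36\sqrt3)$ and $c_-=9/(36\sqrt3)$.

### B.1 Planar Estimates

For a finite set $X$ in the unit square $Q$, let $d$ be the Euclidean distance to $X\cup\partial Q$, and define
$$F_+(x):=\tfrac12d(x)^2,\qquad F_-(x):=\tfrac12\max_{y\in Q}\big(d(y)^2-|x-y|^2\big)\ \ge0 .$$
Let $m_\pm(n)$ be the infimum of $\int_QF_\pm$ over sets of at most $n$ points.

**Lemma B.1.** $\liminf_{n\to\infty}n\,m_\pm(n)\ge c_\pm$.

*Proof.* Add the corners of $Q$ and boundary points with spacing at most $\sigma=n^{-2/3}$. This gives a set $X'$ of at most $n'=n+o(n)$ points. By the Pythagorean theorem, $d^2\ge\operatorname{dist}(\cdot,X')^2-\sigma^2$ on $Q$. The moment theorem [Fejes Tóth 1953] states that $\int_Q\operatorname{dist}(\cdot,X')^2\ge5/(18\sqrt3\,n')$. Since $\sigma^2=o(1/n)$, this settles the case of $m_+$.

Next let $\tau$ be a Delaunay triangle of $X'$, with circumcenter $y$ and circumradius $R$. We claim that
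$$2F_-(x)\ge R^2-|x-y|^2-\sigma^2\qquad(x\in\tau).$$
If $y\in Q$, this follows from $d(y)^2\ge R^2-\sigma^2$. Otherwise the segment from $y$ to $x$ meets $\partial Q$ at a point $z$. This point lies between two consecutive points of $X'$, neither of which is inside the circumcircle. Thus $R^2-|x-y|^2\le R^2-|z-y|^2\le\sigma^2/4$, and the claim follows from $F_-\ge0$.

If $\tau$ has sides $l_1,l_2,l_3$, then Weitzenböck's inequality gives
$$\int_\tau(R^2-|x-y|^2)\,dx=\frac{|\tau|}{12}\sum l_i^2\ge\frac{|\tau|^2}{\sqrt3}.$$
There are at most $2n'$ triangles, with total area one. Hence $\int_QF_-\ge1/(4\sqrt3\,n')-\sigma^2/2$. □

### B.2 Lower Bound

Fix a finite isothermal atlas of $M$, with each chart extending smoothly beyond its closure. For a coordinate square $Q$, let $K_Q$ be the curvature at its center, and let $b$ be its side length in the metric at its center. Write $E(Q)$ for the excess area over $Q$.

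**Lemma B.2.** *A noncompressing cone flattening with $n$ cones in the interior of $Q$ satisfies*
$$E(Q)\ge b^4\big(|K_Q|\,m_\pm(n)-o(1)\big)\qquad(b\to0),$$
*where $\pm$ is the sign of $K_Q$. The error is uniform in $Q$, $n$, and the flattening.*

*Proof.* If $K$ vanishes somewhere in $Q$, then $K_Q=O(b)$ and there is nothing to prove. If $K>0$ on $Q$, apply the lower bound of Theorem 4.1 to the interior of $Q$ minus the cone set $X$.

Suppose $K<0$ on $Q$. Rescale lengths by $1/b$. Then $Q$ is the unit square, $g$ is within a factor $1+O(b)$ of the Euclidean metric, and $K=-b^2(|K_Q|+O(b))$. We must show that
$$E(Q)\ge b^2\Big(|K_Q|\int_QF_--o(1)\Big),$$
and we may assume that $E(Q)=O(b^2)$.

*Choice of centers.* Let $w=d\tilde A/dA$. Both principal stretches are at least one, so $|v|_{\tilde g}\le w|v|_g$. For almost every $x,y\in Q$, the $\tilde g$-length $\tilde\ell(x,y)$ of the straight segment therefore satisfies
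$$\tilde\ell(x,y)\le|x-y|+O(b)+C\int_0^1(w-1)\big((1-t)x+ty\big)\,dt .$$
The last term has integral $O(E(Q))$ over $Q\times Q$, as one sees by changing variables in whichever of $x,y$ has coefficient at least $1/2$. Fix a grid of mesh $\delta$. In each of its cells we can then choose $y_j$ such that
$$\int_Q\big(\tilde\ell(x,y_j)-|x-y_j|\big)_+\,dx=O_\delta(b). \tag{B.1}$$
Keep the indices with $R_j:=d(y_j)-\delta>0$, taking an empty maximum below to be zero. Since $d$ is 1-Lipschitz,
$$\tfrac12\max_j\big(R_j^2-|x-y_j|^2\big)_+\ge F_-(x)-C\delta. \tag{B.2}$$

*Interpolation.* Let $D\subset\operatorname{int}Q\setminus X$ be a smooth compact subsurface containing $\{d\ge\delta/4\}$. On each component, apply Proposition 4.2 with
$$g_0=g,\qquad g_1=(1+b^3)\tilde g,\qquad p=0,\qquad q=-K.$$
Then $K_s\,dA_s=(1-s)K\,dA$, and so $K_s\ge-Cb^2$. Using distances within $D$, put
$$\psi_s(x):=-\tfrac12\max_j\big(R_j^2-\operatorname{dist}_s(x,y_j)^2\big)_+ .$$
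Because $g_s\ge g$, the $g_s$-balls of radius $R_j$ about $y_j$ lie in $\{d\ge\delta/2\}$ for small $b$. Thus $\psi_s$ is compactly supported in the interior of $D$, and (2) gives $\nabla^2\psi_s\le(1+O(b^2))g_s$. By (3),
$$(1+O(b^2))\,\frac d{ds}\operatorname{Area}(g_s)\ge\int_D|\psi_s|\,|K|\,dA .$$

If $|x-y_j|<R_j$, the segment from $y_j$ to $x$ lies in $D$, so $\operatorname{dist}_s(x,y_j)\le(1+b^3)\tilde\ell(x,y_j)$. Together with (B.1) and (B.2), this gives
$$\int_D|\psi_s|\,dA\ge\int_QF_--C\delta-O_\delta(b)$$
for every $s$. Integrate in $s$, noting that the area of $D$ increases by at most $E(Q)+O(b^3)$. Finally let $b\to0$, and then $\delta\to0$. □

Now take a sequence of noncompressing cone flattenings, and an open set $U$ whose boundary has zero area. Suppose that $U$ contains at most $(t+o(1))N$ cones, where $t>0$.

Given $\eta>0$, Lemma B.1 and the monotonicity of $m_\pm$ provide $n_0$ such that $m_\pm(n)\ge(1-\eta)c_\pm/(n+n_0)$ for all $n\ge0$. Fill $U$, up to area $o(1)$, with nonoverlapping coordinate squares of coordinate side $R/\sqrt N$. There are at most $CN/R^2$ of them, and $\sum b_Q^4=O(R^2/N)$. Lemma B.2 and the Cauchy-Schwarz inequality give
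$$E(U)\ge(1-\eta)\frac{\big(\sum_Q\sqrt{\gamma_Q}\;b_Q^2\big)^2}{\sum_Q(n_Q+n_0)}-o(1/N),$$
where $\gamma_Q$ is the value of $\gamma$ at the center of $Q$. Letting $N\to\infty$, then $R\to\infty$, then $\eta\to0$, we find
$$\liminf_{N\to\infty} N\,E(U)\ge\frac1t\Big(\int_U\sqrt\gamma\,dA\Big)^2. \tag{B.3}$$
The choice $U=M$, $t=1$ is the lower bound in Theorem 5.2.

For the limiting density, let $\nu$ be a subsequential limit of the normalized counting measures of a sequence attaining that bound. Choose $U$ whose boundary is null for both $\nu$ and area. Let $\alpha$ and $\beta$ be the integrals of $\sqrt\gamma$ over $U$ and $M\setminus\overline U$. Applying (B.3) to both sets gives
$$\frac{\alpha^2}{\nu(U)}+\frac{\beta^2}{\nu(M\setminus\overline U)}\le(\alpha+\beta)^2,$$
with the convention $0/0=0$. Since $\nu(M)\le1$, the equality case of Cauchy-Schwarz forces $\nu(U)=\alpha/(\alpha+\beta)$. These sets determine $\nu$.

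### B.3 Model Triangles

Let $(T,e_0)$ be the Euclidean equilateral triangle of side one. Consider a small geodesic triangle $\tau$ with angles bounded below and sides $l_1,l_2,l_3$ of order $l$. Let $e_\tau$ be the constant metric on $T$ with these side lengths, and let $\Phi_\tau:T\to\tau$ be the barycentric map [Karcher 1977]. It restricts to a constant-speed geodesic on each edge.

After rescaling to unit size, the metric in normal coordinates is Euclidean plus $Kl^2$ times a fixed quadratic tensor, up to $O(l^3)$ in every $C^k$ norm. The barycentric map depends smoothly on the metric and the vertices. Hence
$$\Phi_\tau^*g=e_\tau+K\,H(e_\tau)+O(l^5), \tag{B.4}$$
where $K$ is evaluated at any point of $\tau$, and $H(e)$ is a universal tensor field on $T$, smooth and homogeneous of degree two in $e$. We also use Gauss's classical expansion
$$\operatorname{Area}(\tau)=\operatorname{Area}(T,e_\tau)\Big(1+\frac K{24}\sum l_i^2+O(l^3)\Big). \tag{B.5}$$

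**Lemma B.3.** *There are continuous, piecewise smooth vector fields $v_\pm$ on $T$, tangent to its edges and invariant under its symmetries, whose Lie derivatives satisfy*
$$H(e_0)+\mathcal L_{v_+}e_0\le\tfrac7{36}e_0,\qquad-H(e_0)+\mathcal L_{v_-}e_0\le0 .$$

*Proof.* We map $T$ to the equilateral triangle $T_\kappa$ of side one and constant curvature $\kappa$. All formulas are modulo $O(\kappa^2)$. Split each triangle into three sectors by joining its center to its vertices. One sector of $T$ is
$$0\le x\le r,\qquad|y|\le\sqrt3\,x,\qquad r=\tfrac1{2\sqrt3}.$$
Right-triangle trigonometry shows that $T_\kappa$ has inradius $r(1+7\kappa/72)$, and that its angles $\vartheta$ satisfy $\sqrt3\tan(\vartheta/2)=1+\kappa/6$.

For $\kappa>0$, use Fermi coordinates along the axis of the sector, with metric $(1-\kappa Y^2)dX^2+dY^2$. The sector is bounded by $X=r(1+7\kappa/72)$ and $|Y|=\sqrt3X(1-7\kappa X^2/6)$. The map
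$$X=\big(1+\tfrac{7\kappa}{72}\big)x,\qquad Y=\big(1+\tfrac{7\kappa}{72}\big)y-\tfrac{7\kappa}{18}y^3$$
takes sides to sides. It pulls the metric back to
$$e_0+\kappa\big(\tfrac7{36}e_0-y^2dx^2-\tfrac73y^2dy^2\big).$$

For $\kappa=-k<0$, use Fermi coordinates along the outer edge, with metric $(1+kZ^2)dY^2+dZ^2$. Writing $S=\frac12-|Y|$, the sector is bounded by $Z=0$ and
$$\sqrt3\,(Z-kZ^3/3)=(1-k/6)(S+kS^3/6).$$
With $t=r-x$, take
$$Y=y\big(1-\tfrac k2t^2\big),\qquad Z=t+k\big(\tfrac12y^2t-\tfrac76(r^3-x^3)\big).$$
On $|y|=\sqrt3x$, both sides of the boundary equation equal $\sqrt3\,t\,\big(1-k(2x^2+\frac72xt+\frac32t^2)\big)$. So this map also takes sides to sides. It pulls the metric back to $e_0-k(7x^2-y^2)\,dx^2$, and $7x^2\ge y^2$ on the sector.

In each case, compose with $\Phi_{T_\kappa}^{-1}$ and differentiate with respect to $|\kappa|$ at zero. By symmetry, $\Phi_{T_\kappa}$ preserves the sectors. The resulting field is therefore tangent to the sides of the sector, and it is symmetric under $y\mapsto-y$, so its three rotated copies fit together. The stated inequalities are the first-order terms of the two pullbacks. □

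### B.4 Upper Bound

Fix a smooth function $\rho>0$ with $\int\rho\,dA<1$, and put $\ell^2:=2/(\sqrt3\rho)$. We show that
$$\limsup_{N\to\infty} N\,E_N\le\int\frac\gamma\rho\,dA. \tag{B.6}$$
The infimum of the right side over $\rho$ is $(\int\sqrt\gamma\,dA)^2$, so this will finish the proof. Below, constants $c,C$ depend only on $g$ and $\rho$.

*Triangulation.* Fix a small $\eta>0$. Choose finitely many disjoint closed coordinate squares covering all but area $\eta$. Take them so small that on each, $g$ is Euclidean and $\ell$ is constant up to a factor $1+\eta$. In each square place a triangular lattice of spacing $\ell/\sqrt N$, with $\ell$ evaluated at the center. Outside the squares, add as many points as possible while keeping all distances at least $c/\sqrt N$.

For small $\eta$ and large $N$, this gives at most $N$ points. They are $c/\sqrt N$-separated and $C/\sqrt N$-dense. After an arbitrarily small perturbation they have a geodesic Delaunay triangulation [Dyer et al. 2008], whose angles are bounded below. On compact subsets of the interiors of the squares, it eventually consists of lattice triangles, for which $e_\tau=\frac{\ell^2}N(e_0+O(\eta))$.

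*The map.* For each triangle $\tau$, define
$$f_\tau(\xi):=\Phi_\tau\Big(\xi+\frac{\ell^2}N\big(K_+v_+(\xi)+K_-v_-(\xi)\big)\Big),$$
with $\ell$ and $K_\pm$ evaluated at $\Phi_\tau(\xi)$. The inner map is Lipschitz-close to the identity and preserves each edge, so it is a homeomorphism of $T$. By the symmetry of $v_\pm$, the maps $f_\tau$ agree on shared edges.

By (B.4), all triangles satisfy $f_\tau^*g\le(1+C/N)e_\tau$. By Lemma B.3, lattice triangles satisfy
$$f_\tau^*g\le\Big(1+\frac{\frac7{36}K_+\ell^2+C\eta}N\Big)e_\tau .$$
We can therefore choose a continuous function $0\le\chi\le C$ on $M$, independent of $N$, such that
$$\int\chi\,dA\le\frac7{36}\int K_+\ell^2\,dA+C\eta$$
and, for large $N$, every triangle satisfies $f_\tau^*g\le\big(1+(\chi-\eta)/N\big)e_\tau$.

*The polyhedron.* Multiply the squared length of each edge by $1+\chi/N$, with $\chi$ evaluated at its midpoint. Glue Euclidean triangles with these side lengths into a polyhedral surface $P$. The angles are bounded below and $\chi$ is continuous, so the metric on each face is $(1+\chi/N)e_\tau+o(N^{-2})$. The maps $f_\tau$ thus form a 1-Lipschitz homeomorphism $f:P\to M$. By (B.5),
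$$\begin{aligned}\limsup_{N\to\infty} N\big(\operatorname{Area}P-\operatorname{Area}M\big)&\le\int\ell^2\Big(\frac7{36}K_+-\frac K8\Big)dA+C\eta\\&=\int\frac{\ell^2(5K_++9K_-)}{72}\,dA+C\eta\\&=\int\frac\gamma\rho\,dA+C\eta .\end{aligned}$$

*Smoothing.* The differential of $f$ is within $O(1/N)$ of an isometry. Across an edge, its one-sided values agree on the edge direction and have the same orientation. So near any point other than a vertex of $P$, the differential stays in a small convex set of invertible matrices.

On $P$ minus its vertices, mollify $f$ in charts and combine the results by a locally finite partition of unity, working in a Euclidean embedding of $M$ and projecting back. For small enough mollification radii, the resulting map $f'$ is a smooth local diffeomorphism with $|df'|\le1+N^{-2}$. It can also be made closer to $f$ than any prescribed positive continuous function. It is then a proper map between the punctured surfaces, hence a covering. Being homotopic to the homeomorphism $f$, it has one sheet, and it extends continuously over the vertices.

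Push the metric of $P$ forward by $f'$, and multiply it by $(1+N^{-2})^2$. The result is a noncompressing cone flattening with at most $N$ cones and area $\operatorname{Area}P+O(N^{-2})$. Letting $\eta\to0$ proves (B.6), and with it Theorem 5.2. □
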